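# One Backward Action Makes the Simple Strategy-Iteration Method Exponential and PSPACE-Complete to Predict

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Sun, and Ye proved that simple strategy iteration is strongly polynomial on turn-based deterministic forward games, where no cycle uses actions of both players. We ask how many actions can be added to a forward game before this guarantee fails, and we show that one suffices. First, we construct games with $6h+3$ states, acyclic except for a terminal loop and a single backward action, on which the method makes at least $3(2^h-1)$ pivots. The same bound holds for the structure-aware iteration that solves the forward part exactly in every round. Second, with one backward action it is PSPACE-complete to decide whether the method ever pivots in a given action, and whether its output uses that action. The lower bounds hold for every tie-breaking rule. Earlier exponential examples for this method use linearly many disjoint mixed cycles. Ours drives a counter with the value of a single state.

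## 1 Introduction

A turn-based deterministic game (TBDG) is played on a finite directed graph with $n$ states. Each state belongs to one of two players, and its outgoing edges are its actions. An action $e$ has a cost $c_e$. For a discount factor $\gamma\in(0,1)$, Player 1 minimizes and Player 2 maximizes $\sum_{t\ge0}\gamma^tc_{e_t}$.

A strategy $\sigma$ of Player 1 selects one action at each of that player's states. Let $\mathbf v^\sigma$ be the value vector of $\sigma$ against an optimal counter strategy. The reduced cost of an action $e$ from $u$ to $u'$ is $r^\sigma_e=c_e+\gamma v^\sigma_{u'}-v^\sigma_u$. We study the following method [9, 12], also called strategy iteration with Dantzig's rule.

> **Algorithm 1 (simple strategy iteration).** Start with $\sigma=\sigma_0$.
> 1. Compute $\mathbf v^\sigma$.
> 2. If no action of Player 1 has negative reduced cost, return $\sigma$.
> 3. Pivot into $\sigma$ an action of Player 1 with the smallest reduced cost, and go to Step 1.

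We count only the pivots in Step 3.

**Definition 1 (Backward action).** A cycle is *mixed* if it uses actions of both players. A TBDG is *forward* if it has no mixed cycle [12]. It has *one backward action* if deleting a single action leaves a forward game.

### 1.1 Literature and background

For a fixed discount factor, strategy iteration is strongly polynomial [8], and so is Algorithm 1 [9]. Post and Ye [13] removed the dependence on $\gamma$ for deterministic one-player games. Mei, Sun, and Ye [12] extended this to forward games. They also gave a faster algorithm that propagates values backward through the strongly connected components.

For unrestricted games, Friedmann [7] proved exponential lower bounds for rules that switch many actions at once. Mei [11] and Qiao and Yao [14] recently proved $2^{\Omega(n)}$ lower bounds for Algorithm 1. Their counters have separate short mixed cycles at every level, which allow the opponent to cap the reduced costs at that level. Linearly many actions must be deleted to make these games forward.

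These results leave open what happens near the forward class. One might expect a bound such as $n^{O(b)}$ when $b$ actions meet all mixed cycles. Indeed, for $b=1$ the game reduces to a fixed-point equation in one variable, which can be solved by bisection. Auger, Coucheney, and Strozecki [2] use this idea for simple stochastic games with a bounded feedback vertex set. Our question concerns the behavior of the method, since Lu, Xiao, and Fang [10] have recently given a different algorithm that solves all TBDGs in polynomially many operations.

The complexity of predicting a pivoting rule was studied by Disser and Skutella [4] and by Adler, Papadimitriou, and Rubinstein [1]. Fearnley and Savani proved PSPACE-completeness for Dantzig's rule on Markov decision processes with stochastic transitions [5], and for the all-switches rule on games [6]. We borrow their general plan of coupling a clock to a circuit. Our clock uses repeated folding, a device familiar from [3, 15]. To our knowledge, PSPACE-hardness for Algorithm 1 was not known even on unrestricted TBDGs.

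We obtain the following results.

- Algorithm 1 can take $2^{\Omega(n)}$ pivots on a game with one backward action (Theorem 1). Thus the forward hypothesis of [12] cannot be relaxed by even one action.
- Calling an exact solver for the forward part in every iteration does not avoid this lower bound (Theorem 2).
- Predicting Algorithm 1 on games with one backward action is PSPACE-complete (Theorem 3). On forward games it takes polynomial time by [12].

Subsection 1.2 introduces circuit games and removes the discount factor from the analysis. Section 2 constructs the counter, Section 3 makes it run a program, and Section 4 concludes.

### 1.2 Preliminaries

Fix an integer $h\ge1$, and put
$$\eta=\frac1{20(h+2)},\qquad \varepsilon=2\eta .$$

A *circuit* is a finite sequence of gates over two inputs $z$ and $o$, with an output gate $T_0$. A gate is either the minimum of two terms or the maximum of one or more terms. A *term* has the form $u+c$, where $u$ is an input or an earlier gate. The number $c$ is an integer or an integer minus $\eta$, and in the second case the term is *rebated*. In all our circuits, a path contains at most $h+1$ rebated terms.

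**Definition 2 (Circuit game).** The states are the gates and the inputs. Player 1 owns the minimum gates, and Player 2 owns the other states. A term $u+c$ of a gate is an action from that gate to $u$ with cost $c$. The state $o$ has a loop of cost $0$. The state $z$ has two actions of cost $-\varepsilon$, one to $o$ and one to $T_0$.

After the action $z\to T_0$ is deleted, the only cycle is the loop at $o$. Hence every circuit game has one backward action.

The *ideal cost* of an action or path is its cost with the rebates omitted. The *ideal value* $u(x)$ of a gate or term is obtained by evaluating the circuit with ideal costs at $z=x$, $o=0$. It is nondecreasing, $1$-Lipschitz, integral at integers, and affine between consecutive integers.

An action is *tight at $x$* if its term and its gate have the same ideal value at $x$. A path is tight if all its actions are. For an integer $k$, an action that is tight at an interior point of $[k-1,k]$ is tight on the whole interval. A strategy is *settled at $k$* if all the actions it selects are tight at $k$.

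A *$\sigma$-path* is a path in the circuit that follows $\sigma$ at minimum gates. It uses no action of $z$ or $o$. The *$\sigma$-value* $u^\sigma(x)$ is obtained by evaluating the circuit with the true costs, after replacing each minimum by the term that $\sigma$ selects. Thus
$$u^\sigma(x)=\max\{x+\mu,\ \nu\},\tag{1}$$
where $\mu$ and $\nu$ are the largest costs of $\sigma$-paths from $u$ to $z$ and to $o$, respectively, and may be $-\infty$. For gates and terms alike,
$$u^\sigma(x)\ge u(x)-(h+1)\eta .\tag{2}$$
If the selected actions reachable from $u$ are tight at $x$, then $u^\sigma(x)\le u(x)$, with equality when no rebated term is reachable.

Call $\sigma$ *admissible* if every $\sigma$-path from $T_0$ to $z$ has ideal cost at most $0$. Its *position* $k$ is the maximum of $0$ and the ideal costs of the $\sigma$-paths from $T_0$ to $o$. With $\nu$ as in (1) for $u=T_0$, put $x_\sigma=\max\{0,\nu\}-\varepsilon$. Then
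$$x_\sigma=k-d,\qquad 2\eta\le d\le(h+3)\eta,\qquad T_0^\sigma(x_\sigma)\le x_\sigma+\varepsilon,\tag{3}$$
and the last inequality is an equality when $k\ge1$.

The *gain* of a minimum gate is the $\sigma$-value of its selected term minus that of its other term, both taken at $x_\sigma$. All gains are integer multiples of $\eta$.

Let $W\ge1$ bound the absolute values of the costs. Throughout the paper we assume
$$0<1-\gamma\le\frac{\eta}{10n^2W}.\tag{4}$$

**Lemma 1.** *Let $\sigma$ be admissible.*

*(i) Every state $u$ satisfies $|v^\sigma_u-u^\sigma(x_\sigma)|\le\eta/20$.*

*(ii) If some gain is positive, Algorithm 1 does not stop. Whenever it pivots, it switches a gate of largest gain, and this gain is nonnegative.*

*(iii) The next strategy $\sigma'$ is admissible, and its position is at most that of $\sigma$.*

*Proof.* Apart from the loop at $o$, every cycle consistent with $\sigma$ has cost at most $-\varepsilon$. Hence $u^\sigma(x_\sigma)$ is the largest undiscounted cost of a walk from $u$ to $o$ in the game consistent with $\sigma$, and a simple path attains it. Discounting changes the cost of a simple path by at most $(1-\gamma)n^2W/2\le\eta/20$.

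Player 2 can reach $o$ from every state and so obtain at least $-nW$. A stationary reply that leads to another cycle obtains at most
$$nW-\gamma^n\frac{\eta}{2n(1-\gamma)}<-nW .$$
This proves (i).

By (i) and (4), the reduced cost of the unselected action of a minimum gate differs from the negative of its gain by at most $\eta/5$. Since gains are multiples of $\eta$, (ii) follows.

A switch of nonnegative gain gives $T_0^{\sigma'}(x_\sigma)\le T_0^\sigma(x_\sigma)\le x_\sigma+\varepsilon$. So $\sigma'$-paths from $T_0$ to $z$ cost at most $\varepsilon$, and those to $o$ cost at most $k$. Ideal costs are integers and exceed true costs by less than $1/10$, which gives (iii). ∎

## 2 A counter with one backward action and complexity results

In this section we construct a circuit whose ideal output is the identity function, but on which Algorithm 1 visits exponentially many positions. Many strategies along the run admit a pivot that would skip a large number of these positions. The rebates ensure that some other pivot has a slightly larger gain.

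### 2.1 The construction

Fix an integer $w\ge1$, and put $M=4^hw$ and $\lambda_j=M/2^j$. The *clock* starts from $P_0=z$ and $Q_0=o$, and has the gates
$$P_j=\min\{P_{j-1},\ Q_{j-1}+\lambda_j\},\qquad Q_j=\max\{Q_{j-1},\ P_{j-1}-\lambda_j\}\qquad(1\le j\le2h).$$
Write $S_i=P_{2i}$ and $w_i=\lambda_{2i}=4^{h-i}w$. For $i=h-1,\dots,0$, define
$$G_i=\min\{T_{i+1}+w_{i+1}-\eta,\ S_i\},\qquad T_i=\max\{S_i,\ T_{i+1},\ G_i\}.$$
In the *basic circuit*, $T_h$ has the single term $S_h$.

For use in Section 3 we also allow *extensions*. An extension adds gates with integer costs on top of the clock. These gates, the clock, and the inputs form the *core*. It also adds gates
$$\min\{A+c-\eta,\ S_h\},\qquad A\text{ in the core},\quad c\in\mathbb Z,$$
which occur only as further zero-cost terms of $T_h$. All lemmas in this section hold for every extension.

We call these last gates the *guards* of level $h$, and we call $G_i$ the guard of level $i$. A guard is *armed* when its first action is selected, and *released* otherwise.

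The interval $[0,M]$ is the *active cell* of level $0$. An active cell $I=[a,a+w_i]$ of level $i<h$ has quarters $I_0,I_1,I_2,I_3$, listed in increasing order. The quarters $I_0,I_2$ are active cells of level $i+1$, and $I_1,I_3$ are *gaps*. The active cells of level $h$ are *leaves*.

The $2^h$ leaves and $2(2^h-1)$ gaps tile $[0,M]$, and we call them *pieces*. The *target* of a leaf is the leaf itself. The targets of the gaps $I_1$ and $I_3$ are $I_0$ and $I_2$, respectively.

The *route* to an active cell of level $i$ is the following path from $T_0$ to $T_i$. For each $\ell<i$, it takes $T_\ell\to G_\ell\to T_{\ell+1}$ if the cell lies in quarter $2$ of its level-$\ell$ ancestor. Otherwise it takes $T_\ell\to T_{\ell+1}$.

**Lemma 2.** *The ideal values have the following properties on $[0,M]$.*

*(i) $P_j(x)+Q_j(x)=x$ and $P_j(x)-Q_j(x)=\operatorname{dist}(x,2\lambda_j\mathbb Z)$. For $j\ge1$, both actions of $P_j$ are tight exactly when $x$ is an odd multiple of $\lambda_j$. In particular, at most one gate $P_j$ has a tie at any $x$.*

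*(ii) $S_{i+1}(x)\le S_i(x)$ and $T_i(x)=S_i(x)$. In particular, $T_0(x)=x$.*

*(iii) On an active cell $I=[a,a+w_i]$ we have $S_i(x)=x-a/2$. If $i<h$, then $S_i-S_{i+1}$ equals $0$ on $I_0$, equals $w_{i+1}$ on $I_2$, and has slope $1$ on $I_1$ and $I_3$. The route to $I$ is tight on $I$ and has ideal cost $a/2$.*

*Proof.* Part (i) holds for $j=0$. For $j\ge1$, let $D=P_{j-1}(x)-Q_{j-1}(x)\in[0,2\lambda_j]$. If $D\le\lambda_j$, the pair of values is unchanged. If $D\ge\lambda_j$, its sum is unchanged and its difference becomes $2\lambda_j-D$. A tie occurs exactly when $D=\lambda_j$. This proves (i) by induction.

Part (ii) follows from $P_j\le P_{j-1}$ and the fact that a guard of level $i$ is at most $S_i$.

By (i), $S_i(x)=\frac12\big(x+\operatorname{dist}(x,2w_i\mathbb Z)\big)$. So on $[qw_i,(q+1)w_i]$ it has slope $1$ for even $q$ and slope $0$ for odd $q$. The lower endpoint $a$ of an active cell is a multiple of $2w_i$, and (iii) follows. ∎

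We say that $\sigma$ *points to* an active cell $I$ of level $i$ if, for each $\ell<i$, the guard $G_\ell$ is armed exactly when the route to $I$ uses it. Observe that
$$T_\ell^\sigma=\begin{cases}\max\{S^\sigma_\ell,\ T^\sigma_{\ell+1}+w_{\ell+1}-\eta\}&\text{if }G_\ell\text{ is armed},\\ \max\{S^\sigma_\ell,\ T^\sigma_{\ell+1}\}&\text{otherwise.}\end{cases}$$
Suppose that $\sigma$ points to $I=[a,a+w_i]$, that $k\in I$ is an integer, and that $S_\ell^\sigma(k)=S_\ell(k)$ for all $\ell\le i$. Then Lemma 2(iii) gives $T_0^\sigma(k)\le\max\{k,\,T_i^\sigma(k)+a/2\}$. Consequently,
$$T_i^\sigma(k)\le S_i(k)\quad\Longrightarrow\quad\text{the position of }\sigma\text{ is at most }k.\tag{5}$$

### 2.2 Pivots at a fixed position

The next lemma shows that Algorithm 1 does not release a guard too early.

**Lemma 3.** *Let $\sigma$ be admissible with position $k\in[1,M]$, and let $x=x_\sigma=k-d$. Then Algorithm 1 makes a pivot of positive gain, leading to a strategy $\sigma'$, and the following hold.*

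*(i) Suppose that $\sigma$ is settled at $k$, or that the switched gate is reached from $T_0$ by a $\sigma$-path tight at $k$. Then both $\sigma$ and $\sigma'$ are settled at $k$.*

*(ii) Suppose that $\sigma$ is settled at $k$ and the pivot releases a guard. Then all selected core actions are tight on $[k-1,k]$, and the first action of that guard is not tight at $x$.*

*(iii) The pivot does not release a guard whose first action lies on a $\sigma$-path from $T_0$ that is tight on $[k-1,k]$.*

*Proof.* If no gain were positive, we would have $T_0^\sigma(x)\le T_0(x)=x$. This contradicts the equality in (3).

(i) By (2) and (3), the $\sigma$-value of any term at $x$ is at least its ideal value at $k$ minus $1/10$. It is at most that ideal value if the selected actions reachable from the term are tight at $k$. Hence all gains are at most $1/10$ when $\sigma$ is settled.

If instead the switched gate $u$ is reached by a tight $\sigma$-path, that path has ideal cost $k-u(k)$. Since $T_0^\sigma(x)\le k$, we get $u^\sigma(x)\le u(k)+1/10$. So the gain of $u$, which is the largest gain, is at most $1/5$.

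In either case all gains are at most $1/5$. If $\sigma$ were not settled, the earliest gate whose selected action is not tight at $k$ would have gain at least $9/10$. Thus $\sigma$ is settled. A switch to an action that is not tight at $k$ would then have negative gain, so $\sigma'$ is settled too.

(ii) Core costs are integers and $\sigma$ is settled. So by (1), each core gate or term $u$ has $u^\sigma(x)\in\{u(k),\,u(k)-d\}$. Every positive gain in the core therefore equals $d$.

Write the released guard as $\min\{A+c-\eta,S_i\}$. Its gain $g$ satisfies
$$g\le\big(A(k)+c-\eta\big)-\big(S_i(k)-d\big)\le d-\eta,$$
where the second inequality holds because its first action is tight at $k$. Since $g$ is the largest gain, no core gate has positive gain. By induction through the core, its $\sigma$-values at $x$ equal its ideal values. Its selected actions are thus tight at $x$, and hence on $[k-1,k]$.

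Suppose now that the first action of the guard is tight at $x$, so that $A(x)+c\le S_i(x)$. If $A$ is in the core, then $g\le-\eta$, which is impossible. Otherwise the guard is $G_i$ with $i<h$, and
$$0<g\le T_{i+1}^\sigma(x)-S_{i+1}(x)-\eta .$$
In particular, $T^\sigma_{i+1}(x)>S_\ell(x)$ for every $\ell>i$. So $T^\sigma_{i+1}(x)$ is the $\sigma$-value of an armed guard of some level $\ell>i$. The gain of that guard is
$$T^\sigma_{i+1}(x)-S_\ell(x)\ge T^\sigma_{i+1}(x)-S_{i+1}(x)\ge g+\eta,$$
contrary to the choice of the pivot.

(iii) If the pivot released such a guard, then $\sigma$ would be settled by (i), and (ii) would give a contradiction. ∎

### 2.3 Moving between positions

**Definition 3 (Barrier and ready strategy).** Let $k\in[1,M]$ be an integer. A *barrier* of $\sigma$ at $k$ is a $\sigma$-path from $T_0$ to $o$ that is tight at $k$. It is *plain* if it consists of a route, an action $T_i\to S_i$, and a path in the clock. The strategy $\sigma$ is *ready at $k$* if

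- (a) it is settled at $k$;
- (b) its clock actions are tight on $[k-1,k]$;
- (c) it points to the target of the piece containing $[k-1,k]$.

A barrier at $k$ has ideal cost $k$, so it forces the position to be at least $k$. Algorithm 1 terminates, and by Lemma 3 it cannot stop at a positive position. If a run visits a position $k\ge1$, we call its first strategy of smaller position the strategy *leaving* $k$.

**Lemma 4.** *Suppose that a run reaches an admissible strategy $\sigma$ with position $k\in[1,M]$. Suppose that $\sigma$ has a barrier at $k$, which is plain if $w$ divides $k$. Suppose also that the routes to all active cells containing $[k-1,k]$ are $\sigma$-paths. Then the strategy $\sigma'$ leaving $k$ is ready at $k$.*

*Proof.* Some pivot made at position $k$ removes an action of the barrier. Consider the first such pivot. By Lemma 3(i), the strategy before it and all later strategies up to $\sigma'$ are settled at $k$. This proves (a).

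If $w$ does not divide $k$, no gate $P_j$ has a tie in $(k-1,k]$, and (b) follows from (a). Otherwise the barrier is plain, so the pivot just considered either releases a guard or switches some $P_j$.

In the first case, the clock actions are tight on $[k-1,k]$ by Lemma 3(ii). In the second case, $P_j$ is the unique minimum gate of the clock with a tie at $k$. The other selected clock actions are then tight on $[k-1,k]$. Since the gain is positive, so is the new action of $P_j$.

In both cases no clock gate has positive gain afterwards while the position remains $k$. This proves (b).

By Lemma 3(iii), the routes in the hypothesis are still $\sigma'$-paths. If $[k-1,k]$ lies in the gap $I_3$ of an active cell $I$ of level $i$, then only the first action of $G_i$ is tight at $k$, so $G_i$ is armed by (a). Thus every guard on the route to the target is armed.

Finally, suppose that this route takes $T_\ell\to T_{\ell+1}$ but $G_\ell$ is armed. Then $[k-1,k]$ lies in the lower half of an active cell $[a,a+w_\ell]$. Follow the route to that cell, and continue through $G_\ell$ and $T_{\ell+1}$ to $S_{\ell+1}$. This gives
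$$T_0^{\sigma'}(k-1)\ge\frac a2+w_{\ell+1}+S_{\ell+1}(k-1)-\frac1{10}\ge\frac a2+S_\ell(k-1)+\frac9{10}=k-\frac1{10},$$
where the last two steps use Lemma 2(iii). But $\sigma'$ is admissible with position at most $k-1$, so $T_0^{\sigma'}(k-1)\le k-1$. This contradiction proves (c). ∎

**Lemma 5.** *Let $\sigma$ be ready at $k$. Let $J$ be the piece containing $[k-1,k]$, and let $k'$ be its lower endpoint. If $k'>0$, then $\sigma$ has a plain barrier at $k'$, and the routes to all active cells containing $[k'-1,k']$ are $\sigma$-paths. If $J$ is a gap, the position of $\sigma$ is exactly $k'$.*

*Proof.* Let $I$ be the target of $J$, and let $i$ be its level. Then $k'\in I$, and the route to $I$ is a $\sigma$-path tight at $k'$. None of $P_1,\dots,P_{2i}$ has a tie in the interior of $J$. Their selected actions are therefore tight on $J$, and $S^\sigma_\ell=S_\ell$ on $J$ for $\ell\le i$.

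Write $S_i^\sigma(x)=\max\{x+\mu,\nu\}$. If $J$ is a gap, then $S_i$ is constant on $J$, so $\nu=S_i(k')$. If $J$ is a leaf and $k'>0$, then
$$S_i^\sigma(k'-1)\ge S_i(k'-1)=S_i(k')=S_i^\sigma(k'),$$
and again $\nu=S_i(k')$.

Take a $\sigma$-path from $S_i$ to $o$ of cost $\nu$. Each of its actions $u\to u'$, with cost $c$, satisfies $u(k')\ge c+u'(k')$. These inequalities sum to an equality, so the path is tight at $k'$. Together with the route and the action $T_i\to S_i$, it forms a plain barrier.

Every active cell containing $[k'-1,k']$ is $I$ or an ancestor of $I$. Its route is therefore an initial part of the route to $I$.

If $J$ is a gap, then $T_i^\sigma(k')\le T_i^\sigma(k)\le S_i(k)=S_i(k')$, since $\sigma$ is settled at $k$. By (5) and the barrier, the position is $k'$. ∎

### 2.4 Exponential complexity

Let $\sigma_0$ be any strategy whose actions are tight on $[M-1,M]$. It is admissible because $T_0^{\sigma_0}(M)\le M$. It arms $G_0$, so it is ready at $M$.

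**Theorem 1.** *For every $h\ge1$ there is a TBDG with $n=6h+3$ states, $O(h)$ actions, and one backward action on which Algorithm 1 makes at least $3(2^h-1)$ pivots from a specified strategy, however ties are broken. Each cost and the discount factor have $O(h)$ bits. Deleting the backward action leaves no cycle other than a terminal loop.*

*Proof.* Take the basic circuit with $w=1$. Put $W=4^h$, choose $\gamma$ with equality in (4), and start from $\sigma_0$. By Lemma 5, the initial position is the lower endpoint of the top gap.

Suppose that the run has reached the lower endpoint $k>0$ of a piece, with the barrier and routes supplied by Lemma 5. By Lemma 4, the strategy leaving $k$ is ready at $k$. Its position is the lower endpoint $k'$ of the next piece. For a gap this is Lemma 5. For a leaf, the position is less than $k=k'+1$, and it is at least $k'$ by Lemma 5 or because $k'=0$.

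By induction, the run visits the lower endpoints of all $3\cdot2^h-2$ pieces. ∎

There is a natural way to exploit a known backward action. Given $\sigma$, turn $z$ into a terminal state of value $v_z^\sigma$. Solve the resulting forward game exactly, for instance by the backward propagation algorithm of [12], and replace $\sigma$ by an optimal strategy of Player 1 in that game. We call this *frozen iteration*. It is a Newton-type method for the equation that determines the value of $z$.

**Theorem 2.** *On the game of Theorem 1, frozen iteration from $\sigma_0$ needs at least $3(2^h-1)$ iterations to reach an optimal strategy.*

*Proof.* Let $\sigma$ be admissible with position $k\in[1,M]$, let $x=x_\sigma=k-d$, and let $\sigma'$ be the next strategy. By Lemma 1(i) and (4), the discounted cost of a play in the frozen game is within $\eta/5$ of its undiscounted cost with $z$ valued at $x$. Hence $\sigma'$ selects at every minimum gate a term of smallest $\sigma'$-value at $x$.

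As in the proof of Lemma 3(i), $\sigma'$ is settled at $k$. It is therefore admissible with position at most $k$. Its clock actions are tight at $x$, and $T_\ell^{\sigma'}(x)=S_\ell(x)$ for all $\ell$.

Consider an active cell of level $\ell<h$ containing $x$. By Lemma 2(iii) and $d>\eta$, the guard $G_\ell$ is armed exactly when $x$ lies in the upper half of that cell. Thus $\sigma'$ is ready at $k$.

By Lemma 5, each iteration crosses at most one piece. There are $3(2^h-1)$ pieces below the initial position, and by Lemma 3 no strategy of positive position is optimal. ∎

## 3 Running a program with one backward action

We now extend the circuit so that Algorithm 1 executes a given program once in each leaf.

**Definition 4 (Program).** A program acts on bits $b_1,\dots,b_p$. It has $r$ instructions, executed in the order $t=r-1,\dots,0$. Instruction $t$ tests one bit $b_{j_t}$. If that bit is $0$, nothing happens. If it is $1$, the instruction assigns $0$ to $b_{j_t}$ and assigns specified constants to some other bits.

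Put $w=8r+1$, $S=S_h$, $C=Q_{2h}$, and $y=S-C$. On a leaf $[a,a+w]$, the ideal values satisfy $C=a/2$ and $y=x-a$. A *corner* is a gate
$$\Gamma(s,q)=\min\{S+q-s,\ C+q\}.$$
Its value is $C+q+\min\{y-s,0\}$, and it has a tie only at $y=s$.

Let $\kappa_{j,t}=8t+4$ if $j=j_t$, and let $\kappa_{j,t}=8t+5$ otherwise. Let $\varphi_j$ be the continuous function with $\varphi_j(0)=0$ that has slope $0$ on each $[8t,\kappa_{j,t}]$ and slope $1$ on each $[\kappa_{j,t},8t+8]$. Extend it with slope $1$ below $0$ and slope $0$ above $8r$. Add the core gates
$$K_j=\max_{0\le t\le r}\Gamma\big(8t,\varphi_j(8t)\big),\qquad B_{j,t}=\Gamma\big(\kappa_{j,t},\ \varphi_j(\kappa_{j,t})+1\big),$$
where $B_{j,t}$ is present only if instruction $t$ contains an assignment to $b_j$. As functions of arbitrary real $S$ and $C$, these gates satisfy
$$K_j=C+\varphi_j(y),\qquad \operatorname{sign}(B_{j,t}-K_j)=\operatorname{sign}\big(1-|y-\kappa_{j,t}|\big).\tag{6}$$

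For $\beta\in\{0,1\}$, let $U_{j,\beta}$ be the maximum of $K_j$ and of those $B_{j,t}$ for which instruction $t$ assigns $1-\beta$ to $b_j$. In particular, $B_{j_t,t}$ is a term of $U_{j_t,1}$. Complete the core with the *latches*
$$L_j=\min\{U_{j,0},\ U_{j,1}\}.$$
The latch *stores* $\beta$ when it selects $U_{j,\beta}$. For fixed $j$, the intervals $|y-\kappa_{j,t}|\le1$ are disjoint and lie in $[3,w-3]$. Hence $L_j$ and $K_j$ have the same ideal value.

Finally, let $\Theta$ be the set of integers in $[1,w-1]$ that are not congruent to $5$ or $6$ modulo $8$. Add the guards
$$D_\theta=\min\{C+\theta-\eta,\ S\}\quad(\theta\in\Theta),\qquad R_t=\min\{L_{j_t}+c_t-\eta,\ S\}\quad(0\le t<r),$$
where $c_t=8t+8-\varphi_{j_t}(8t+8)$. Both actions of $R_t$ are tight for $y\in[8t+4,8t+8]$. Only the first is tight above this interval, and only the second is tight below it.

The guards $D_\theta$ force a visit to each $y\in\Theta$. The guard $R_t$ will force an extra visit to $y=8t+5$ exactly when the tested bit is $1$, and that visit will trigger the assignments. We first restrict the moments at which a latch can change.

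**Lemma 6.** *Let $\sigma$ be admissible with position $k\in[0,M]$, and put $y^\sigma=S^\sigma(x_\sigma)-C^\sigma(x_\sigma)$. If Algorithm 1 switches $L_j$ away from $U_{j,\beta}$, then $|y^\sigma-\kappa_{j,t}|\le1$ for some term $B_{j,t}$ of $U_{j,\beta}$. In particular, no latch changes when $w$ divides $k$.*

*Proof.* All $\sigma$-values below are taken at $x_\sigma$. Suppose first that the gain $g$ of the latch is positive. Both $U_{j,0}^\sigma$ and $U_{j,1}^\sigma$ are at least $K_j^\sigma$. So $U_{j,\beta}^\sigma=B_{j,t}^\sigma$ for some term $B_{j,t}$, and $g\le B_{j,t}^\sigma-K_j^\sigma$.

Let $\widehat B$ be the smaller $\sigma$-value of the two terms of $B_{j,t}$. Since $g$ is the largest gain, $B^\sigma_{j,t}-\widehat B\le g$. Therefore
$$\widehat B\ge K_j^\sigma\ge C^\sigma+\varphi_j(y^\sigma),$$
and (6) gives $|y^\sigma-\kappa_{j,t}|\le1$.

All clock costs are multiples of $w$. If $w$ divides $k$, then $y^\sigma$ is within $1/10$ of a multiple of $w$, and so it lies outside $[3,w-3]$.

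It remains to exclude a latch pivot of gain $0$. By Lemma 3, this could occur only at position $0$, with no gain positive. By (6) and the preceding paragraph, every $B_{j,t}^\sigma$ is then smaller than $K_j^\sigma$, and hence smaller by at least $\eta$. By Lemma 1(i), both $U_{j,0}$ and $U_{j,1}$ have discounted value $\gamma v^\sigma_{K_j}$. Both actions of the latch have reduced cost $0$, so neither is pivoted in. ∎

**Lemma 7.** *Let $[a,a+w]$ be a leaf, and suppose that the strategy leaving $a+w$ is ready at $a+w$. Then the run reaches position $a$ with a strategy that is ready at $a+1$. Between these two strategies, the stored bits change by exactly one execution of the program.*

*Proof.* We name positions and arguments by their coordinate $y=x-a$. The clock actions are tight on the whole leaf. No clock gate is switched at positions $1,\dots,w-1$, because none has positive gain there. Thus $S^\sigma=S$ and $C^\sigma=C$ on the leaf. Since $C$ is constant, there is a $\sigma$-path from $C$ to $o$ that is tight on the leaf, as in the proof of Lemma 5.

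*The positions visited.* We show by induction that the strategy $\sigma$ leaving each visited position $y\ge1$ is ready at $y$, and we determine its position.

If $\sigma$ is ready at $y$, then every $D_\theta$ with $\theta<y$ is armed. The route to the leaf, followed by $D_\theta$ and the path from $C$, is a barrier at $\theta$. Lemma 5 also shows that the position is at least $0$. Hence, if $y-1\in\Theta\cup\{0\}$, the next position is $y-1$. When $y-1\in\Theta$, Lemma 4 continues the induction.

We next treat $y=8t+7$ and show that $8t+6$ is never visited, which covers the remaining cases. Put $j=j_t$. The guards of level $h$ are in the following states under $\sigma$.

- The guards $D_\theta$ with $\theta>y$ and $R_{t'}$ with $t'>t$ are released, because $\sigma$ is settled at $y$. The guard $D_y$ is released, because otherwise $\sigma$ would have a barrier at $y$.
- Every other $D_\theta$ has $\theta\le8t+4$.
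- For $t'<t$, the $\sigma$-value of $R_{t'}$ at arguments in $[0,y]$ is at most $C+\varphi_{j_{t'}}(y)+c_{t'}\le C+8t+3$. Indeed, $s-\varphi_{j_{t'}}(s)$ is at least $c_{t'}$ at $s=8t$, and it increases by at least $4$ on $[8t,y]$.
- The guard $R_t$ is armed. It was armed on leaving $8t+9$, where only its first action is tight. By Lemma 3(iii), it was not released at $8t+8$ or $8t+7$.

Let $L_j$ store $\beta$. No corner reachable from $L_j$ has a tie in $(8t+4,8t+8)$, and $\sigma$ is settled at $8t+7$. So $L_j^\sigma$ equals the ideal value of $U_{j,\beta}$ on $[8t+4,8t+7]$.

If $\beta=0$, this value equals $K_j$. Then $T_h^\sigma\le S$ at $8t+4$. By (5) and the barrier through $D_{8t+4}$, the next position is $8t+4$.

If $\beta=1$, then $U_{j,1}=B_{j,t}=K_j$ at $8t+5$, so $T_h^\sigma\le S$ there. Moreover, the route followed by
$$T_h\to R_t\to L_j\to U_{j,1}\to B_{j,t}\to C\to\cdots\to o$$
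is a barrier at $8t+5$. By (5), the next position is $8t+5$.

In both cases Lemma 4 continues the induction. Thus the run visits every element of $\Theta\cup\{0\}$ and never visits $8t+6$. It visits $8t+5$ exactly when $L_{j_t}$ stores $1$ on leaving $8t+7$.

*The stored bits.* At a position $y\in[1,w-1]$ we have $y^\sigma=y-d$ with $0<d<1$. By Lemma 6, a latch $L_i$ can therefore change only at a position $\kappa_{i,t}$ or $\kappa_{i,t}+1$, and only to the value that instruction $t$ assigns to $b_i$.

Suppose that the bit tested by instruction $t$ is $0$. Neither $8t+5$ nor $8t+6$ is visited, so no other latch changes in $[8t,8t+8]$. The tested bit remains $0$.

Suppose that the tested bit is $1$. Then $\kappa_{i,t}$ is visited for every bit $b_i$ that the instruction assigns. At that position $B_{i,t}>K_i$, so the only tight action of $L_i$ is the one that stores the assigned value. The strategy leaving $\kappa_{i,t}$ is settled there and hence selects this action.

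In both cases the latches change as instruction $t$ prescribes. ∎

We can now prove the main result of this section.

**Theorem 3.** *Fix any tie-breaking rule computable in polynomial space. Given a TBDG with one backward action, an initial strategy $\sigma_0$, and an action $e$ of Player 1, each of the following problems is PSPACE-complete.*

*(i) Does Algorithm 1 ever pivot in $e$?*

*(ii) Does the strategy returned by Algorithm 1 use $e$?*

*A single reduction proves hardness for all tie-breaking rules. In its games, deleting the backward action leaves no cycle other than a terminal loop.*

*Proof.* Both problems are in PSPACE by direct simulation.

For hardness, we first show that programs can evaluate Boolean circuits. Use a scratch bit that is initially $0$. One instruction tests $b_j$ and, on success, sets the scratch bit and performs any desired assignments to other bits. A second instruction tests the scratch bit and, on success, restores $b_j$ to $1$. This pair tests $b_j$ without changing it, and leaves the scratch bit at $0$.

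Applying such a test to a bit kept at $1$ gives unconditional assignments. To compute a NOR gate, set its output to $1$ and then set it to $0$ if either input is $1$. Copying a bit is similar. Hence any Boolean circuit mapping $\{0,1\}^N$ to itself is implemented by a program of polynomial length.

Take a polynomial-space machine deciding a PSPACE-complete language, together with an input. Encode its configurations by $N$ bits, and let halting configurations be fixed by the step function. Write a program that performs one step and then sets a flag bit $b_f$ to $1$ if the configuration is accepting. The flag is initially $0$, and it is never tested or cleared. It equals $1$ after $2^N$ executions exactly when the machine accepts.

Build the extended circuit for this program with $h=N$. It has $O(h+pr)$ states. Take $W=M$ and choose $\gamma$ with equality in (4). All numbers have polynomial length.

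Choose $\sigma_0$ tight on $[M-1,M]$. There $y\in[0,1]$, so both actions of every latch are tight. We may therefore let the latches store the initial values of the bits.

As in the proof of Theorem 1, the run passes through all the pieces in order. Lemma 4 applies at their endpoints, Lemma 5 crosses each gap in one step, and Lemma 7 crosses each leaf. The endpoints are multiples of $w$, so no latch changes there by Lemma 6. The run thus executes the program exactly $2^h$ times.

Let $e$ be the action $L_f\to U_{f,1}$. It is pivoted in exactly when the machine accepts. By Lemma 6 it is never removed afterwards, since $U_{f,1}$ has no term $B_{f,t}$. This proves hardness of both problems. ∎

## 4 Summary of contributions

We have shown that the strongly polynomial guarantee for simple strategy iteration on forward games does not survive the addition of one action. This holds even when the original game is acyclic apart from a terminal loop. With one backward action, the method can take $2^{\Omega(n)}$ pivots, and solving the forward part exactly in each round can take as many iterations. Predicting the pivots or the output of the method becomes PSPACE-complete.

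The constructions use exponentially large costs and cycles on which control changes hands many times. We leave open the number of pivots with one backward action when either of these quantities is bounded.
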